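\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Hy}{\mathscr{H}}
\newcommand{\Ch}{\mathscr{C}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Short Analysis of Sequential Tests\\ Based on Confidence Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen (2010) introduced sequential tests that stop when a confidence limit
passes an endpoint of the indifference zone. His main theorem says that the
sample number is bounded, that the risks can be made arbitrarily small, and
that the operating characteristic function is monotone outside the zone. We
derive this theorem, and its nine-part version for multiple hypotheses, from
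two short lemmas. Exact limits and Chernoff limits are handled by the same
argument, which needs neither monotonicity of the limits nor a theory of
sequential random intervals. Four details of the original statements need
correction, and we give a counterexample for each.
\end{abstract}

\section{Introduction}

Suppose that the law of observations $X_1,X_2,\ldots$ depends on an unknown
$\theta\in\Theta\subseteq\mathbb{R}$. Given $\theta_0<\theta_1$ in $\Theta$
and $\alpha,\beta\in(0,1)$, one wants to decide between
$\Hy_0:\theta\le\theta_0$ and $\Hy_1:\theta\ge\theta_1$ in such a way that
\begin{equation}\label{risk}
P_\theta\{\text{Reject }\Hy_0\}\le\alpha\ \text{ for }\theta\le\theta_0,
\qquad
P_\theta\{\text{Accept }\Hy_0\}\le\beta\ \text{ for }\theta\ge\theta_1 .
\end{equation}
The map $\theta\mapsto P_\theta\{\text{Accept }\Hy_0\}$ is the operating
characteristic (OC) function, and $(\theta_0,\theta_1)$ is the indifference
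zone.

Wald's sequential probability ratio test \cite{Wald} addresses this problem,
but its sample number is in general unbounded. One can also monitor confidence
intervals, as Jennison and Turnbull \cite{JT} do. Chen \cite{Chen} uses
ordinary fixed-sample confidence limits, with levels scaled by a tuning
parameter $\zeta$. His main result is \cite[Theorem 1]{Chen}, on testing a
mean, and its general form for multiple hypotheses is \cite[Theorem 5]{Chen}.
The proof of the former goes through monotonicity of the tail probabilities in
$\theta$ and of the limits in the observed mean. It is then repeated for limits
based on Chernoff's bound, after a study of that bound as a function of
$\theta$ and a case analysis. For the general form, the reader is referred to
the coverage theory of sequential random intervals in \cite{ChenEst}.

Two observations shorten this development. First, a lower limit is the maximum
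of a set of parameters, so to show that it has reached $\theta_0$ it suffices
to check that $\theta_0$ lies in the set. This involves a single distribution,
and one inequality does it for both kinds of limits. Second, the nine
assertions about multiple hypotheses all follow from one statement about the
probability that the accepted index lies in a given set.

The gain is in the steps removed; the remaining tools are known. They are
Chernoff's inequality \cite{Chernoff}, the union bound over stages, and the
pointwise comparison of stopped likelihoods. All three occur in \cite{Chen},
and a related comparison is due to Khan \cite{Khan}. A risk bound in the form of
a sum over hypotheses is in \cite[Theorem 1]{ChenTest}, and upper and lower sets
of indices are treated, for a different stopping rule, in
\cite[Theorem 3]{ChenSPRT}. Our supplementary Theorem~\ref{T2}(III) adapts
Lehmann's stochastic ordering argument \cite{Lehmann}. None of these results is
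assumed below.

The theorems of \cite{Chen} cannot be proved exactly as printed. The bound on
the sample number must be rounded up. Monotonicity of the OC function requires
a restriction on $\zeta$ or on the treatment of ties. For multiple hypotheses,
two of the risk bounds require nested limits, and the number of stages cannot
grow without restriction as $\zeta\to0$. We prove all the assertions with these
corrections. Examples~\ref{E1}--\ref{E4} show that none of the four corrections
can be dropped.

Section 2 describes the fully sequential plan, and Section 3 states the main
theorem. Sections 4 and 5 treat multistage plans for two and for several
hypotheses. Section 6 concludes, and the proofs follow in the appendices.

We write $P_\theta$ and $\E_\theta$ for probability and expectation, $\Phi$ for
the standard normal distribution function, and $\n$ for the sample number at
termination. Parameters always range over $\Theta$. The sample
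$(X_1,\ldots,X_n)$ has density $f_n(x;\theta)$ with respect to a measure
$\mu_n$ not depending on $\theta$, which covers the discrete and continuous
cases. The \emph{mirror image} of a statement is obtained by reversing the
order of the real line, so that lower and upper limits are exchanged.

\section{Fully Sequential Plans for One-sided Hypotheses}

A plan is built from confidence limits, that is, functions $L_n(\delta)$ and
$U_n(\delta)$ of $X_1,\ldots,X_n$ satisfying
\begin{equation}\label{cov}
P_\theta\{L_n(\delta)\ge\theta\}\le\delta,\qquad
P_\theta\{U_n(\delta)\le\theta\}\le\delta
\end{equation}
for all $\theta$, $n$ and $\delta\in(0,1)$. Fix
$0<\zeta<\min(1/\alpha,1/\beta)$. The plan stops at the first $n$ for which
\[
L_n(\zeta\alpha)\ge\theta_0\qquad\text{or}\qquad U_n(\zeta\beta)\le\theta_1 .
\]
It rejects $\Hy_0$ if only the first inequality holds, and accepts $\Hy_0$ if
only the second holds. If both hold there is a \emph{tie}, which is settled by a
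\emph{policy}: any measurable function of the sample, chosen in advance.

\section{Testing the Mean of a Random Variable}

Following \cite{Chen}, call $\varphi_n=\varphi_n(X_1,\ldots,X_n)$ a
\emph{unimodal-likelihood estimator} (ULE) if, for every sample $x$, the
likelihood $f_n(x;\theta)$ is non-decreasing for $\theta\le\varphi_n(x)$ and
non-increasing for $\theta\ge\varphi_n(x)$.

In this section the observations are independent copies of $X$, with
$\E_\theta X=\theta$ and $\E_\theta e^{\rho X}<\infty$ for all real $\rho$, and
the sample mean $\Xb_n$ is a ULE for every $n$. Put
\[
G_n(z,\theta)=P_\theta\{\Xb_n\ge z\},\quad
F_n(z,\theta)=P_\theta\{\Xb_n\le z\},\quad
\Ch(z,\theta)=\inf_{\rho\in\mathbb{R}}\E_\theta e^{\rho(X-z)} .
\]
When $\Xb_n=z$, the \emph{exact limits} are
\begin{equation}\label{exact}
L_n(\delta)=\max\{\theta:G_n(z,\theta)\le\delta\},\qquad
U_n(\delta)=\min\{\theta:F_n(z,\theta)\le\delta\},
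\end{equation}
and the \emph{Chernoff limits} are
\begin{equation}\label{cher}
L_n(\delta)=\max\{\theta\le z:\Ch(z,\theta)^n\le\delta\},\quad
U_n(\delta)=\min\{\theta\ge z:\Ch(z,\theta)^n\le\delta\}.
\end{equation}
As in \cite{Chen}, the extrema are taken to be attained. We also allow empty
sets, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Property
\eqref{cov} is part of the definition of a plan, both here and in \cite{Chen};
Theorem~\ref{T2}(II) verifies it whenever $\Theta$ is an interval.

With $t=(\theta_0+\theta_1)/2$, define
\[
M=\max\left\{\frac{\ln(\zeta\alpha)}{\ln\Ch(t,\theta_0)},\
\frac{\ln(\zeta\beta)}{\ln\Ch(t,\theta_1)}\right\},
\qquad N=\max\{1,\lceil M\rceil\},
\]
where a ratio with $\Ch=0$ is read as $0$. The following theorem is the
corrected form of Theorems 1 and 3 of \cite{Chen}.

\begin{theorem}\label{T1}
For the plan of Section 2, with exact or Chernoff limits and any policy, the
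following hold.
\begin{enumerate}
\item[(I)] $\n\le N$.
\item[(II)] $P_\theta\{\text{Reject }\Hy_0\}\le N\zeta\alpha$ for
$\theta\le\theta_0$, and $P_\theta\{\text{Accept }\Hy_0\}\le N\zeta\beta$ for
$\theta\ge\theta_1$. Both bounds tend to $0$ as $\zeta\to0$.
\item[(III)] The OC function is non-increasing on each side of
$(\theta_0,\theta_1)$ whenever
\begin{equation}\label{side}
\{\text{Reject }\Hy_0\}\subseteq\{\Xb_{\n}\ge\theta_0\},\qquad
\{\text{Accept }\Hy_0\}\subseteq\{\Xb_{\n}\le\theta_1\},
\end{equation}
which is always the case for Chernoff limits. For either kind of limits and all
sufficiently small $\zeta$, condition \eqref{side} holds and the OC function is
non-increasing on the whole of $\Theta\setminus(\theta_0,\theta_1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{AppB}. In particular, \eqref{risk} holds for
small $\zeta$. The argument in \cite{Chen} takes \eqref{side} for granted and
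does not compare the two sides of the zone. The statement there has $\n<M$ in
(I) and no restriction in (III). Both claims fail.

\begin{example}[The bound $N$ is attained]\label{E1}
Let $\Theta=\mathbb{R}$ and $P_\theta\{X=k\}=\max(0,1-|k-\theta|)$ for
$k\in\mathbb{Z}$. A constant sample has likelihood $\max(0,1-|k-\theta|)^n$. A
sample taking two adjacent values has a Bernoulli likelihood between them and
zero likelihood elsewhere. All other samples have zero likelihood. Hence
$\Xb_n$ is a ULE. Take $\theta_0=-\frac12$, $\theta_1=\frac12$ and
$\alpha=\beta$, so that $\Ch(0,\pm\frac12)=\frac12$. Under $\theta=0$ every
observation is $0$, and both kinds of limits are
$U_n(\delta)=-L_n(\delta)=1-\delta^{1/n}$. The plan stops exactly when
$2^{-n}\le\zeta\alpha$. Thus $\n=\lceil M\rceil\ge M$ for every $\zeta$.
\end{example}

\begin{example}[A non-monotone OC function]\label{E2}
Let $X$ be normal with mean $\theta$ and variance $1$. Take $\theta_0=0$,
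$\theta_1=10$, $\zeta\alpha=\Phi(2)$ and $\zeta\beta=\Phi(-3)$. The first exact
limits are $X_1+2$ and $X_1+3$, so $\n=1$, with a tie when $-2\le X_1\le7$. Let
the policy reject when $X_1\le0$. The rejection region is then
$[-2,0]\cup(7,\infty)$. Its probability exceeds $0.68$ at $\theta=-1$ and is
below $0.48$ at $\theta=0$.
\end{example}

Call a policy \emph{monotone} if, whenever it rejects a tied sample, it also
rejects every coordinatewise larger tied sample of the same length. Any
threshold on $\Xb_n$ is monotone. So is the likelihood ratio policy suggested
in \cite{Chen}, for families with monotone likelihood ratio. The next result
contains \cite[Theorem 2]{Chen}, and shows that such policies need no
restriction on $\zeta$.

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(I)] The limits \eqref{exact} and \eqref{cher} are non-decreasing in $z$.
\item[(II)] The Chernoff limits satisfy \eqref{cov}. So do the exact limits if
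$\Theta$ is an interval.
\item[(III)] If $\Theta$ is an interval and the policy is monotone, then the OC
function is non-increasing on all of $\Theta$, for every $\zeta$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{AppC}, does not use Theorem~\ref{T1}.

\section{Multistage Plans for One-sided Hypotheses}

Keep the setting of Section 3, but inspect the limits only at sample sizes
$n_1<\cdots<n_s$, chosen so that the plan terminates by stage $s$. The schedule
may depend on $\zeta$. The counterpart of \cite[Theorem 4]{Chen} is the
following, also proved in Appendix~\ref{AppB}.

\begin{corollary}\label{Cor}
Statements (II) and (III) of Theorem~\ref{T1} hold for the multistage plan,
with $\min(s,N)$ in place of $N$.
\end{corollary}

\section{Multistage Plans for Multiple Hypotheses}

Now let $\varphi_n$ be any sequence of ULEs, and let the limits be any that
satisfy \eqref{cov} and $L_n(\delta)\le\varphi_n\le U_n(\delta)$. There are
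$m\ge2$ ordered hypotheses $\Hy_0,\ldots,\Hy_{m-1}$, separated by indifference
zones with endpoints
\[
\theta_1'<\theta_1''\le\theta_2'<\theta_2''\le\cdots\le
\theta_{m-1}'<\theta_{m-1}''
\]
in $\Theta$. Hypothesis $\Hy_i$ should be accepted on
$\Theta_i=\Theta\cap[\theta_i'',\theta_{i+1}']$, where $\theta_0''=-\infty$ and
$\theta_m'=\infty$. For $1\le j\le m-1$, let $\alpha_j,\beta_j\in(0,1)$ be
levels of the same order as $\zeta$. Call $\Hy_j$ \emph{admissible} at sample
size $n$ if
\[
L_n(\alpha_j)\ge\theta_j'\qquad\text{and}\qquad
U_n(\beta_{j+1})\le\theta_{j+1}'' ,
\]
the first condition being void for $j=0$ and the second for $j=m-1$.

Consider any plan that, with probability one, stops at one of the sizes
$n_1<\cdots<n_s$ and accepts an admissible hypothesis $\Hy_J$. This is Chen's
inclusion principle. Write $\widehat\theta=\varphi_{\n}$ and
$R_i(\theta)=P_\theta\{J\ne i\}$.

Call the limits \emph{nested} if, for each $n$ and $\theta$, the events
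$\{L_n(\alpha_j)\ge\theta\}$ are totally ordered by inclusion, and so are the
events $\{U_n(\beta_j)\le\theta\}$. This is automatic for $m=2$. It also holds
if the limits are monotone in $\delta$, or are non-decreasing functions of
$\varphi_n$. We keep the numbering of \cite[Theorem 5]{Chen}; an empty maximum
of levels is $0$.

\begin{theorem}\label{T3}
The following statements hold, with $m\ge3$ in (VII)--(IX). In (III) and (IX)
the limits are assumed nested; otherwise each maximum is replaced by the
corresponding sum.
\begin{enumerate}
\item[(I)] $R_0$ is non-decreasing on $\Theta_0$.
\item[(II)] $R_{m-1}$ is non-increasing on $\Theta_{m-1}$.
\item[(III)] $R_i\le s(\max_{j>i}\alpha_j+\max_{j\le i}\beta_j)$ on $\Theta_i$.
\item[(IV)] For $i\ge1$ and $\theta\le\theta_i'$, $P_\theta\{J=i\}$ is
non-decreasing and at most $s\alpha_i$.
\item[(V)] For $i\le m-2$ and $\theta\ge\theta_{i+1}''$, $P_\theta\{J=i\}$ is
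non-increasing and at most $s\beta_{i+1}$.
\item[(VI)] As $\zeta\to0$, $R_i\to0$ uniformly on $\Theta_i$ in each of two
cases:
\begin{enumerate}
\item[(a)] $s$ is fixed, or more generally $s\zeta\to0$;
\item[(b)] $s$ depends arbitrarily on $\zeta$, the setting is that of Section 3
with $\varphi_n=\Xb_n$, the limits are \eqref{exact} or \eqref{cher} (extended
to $\Xb_n$ if they fail to enclose it), and the plan stops at the first stage
with an admissible hypothesis.
\end{enumerate}
\item[(VII)] For $1\le i\le m-2$, $a<b$ in $\Theta_i$ and $a\le\theta\le b$,
\begin{align*}
R_i(\theta)&\le P_a\{J\ne i,\ \widehat\theta\le a\}
+P_b\{J\ne i,\ \widehat\theta\ge b\},\\
R_i(\theta)&\ge P_b\{J\ne i,\ \widehat\theta\le a\}
+P_a\{J\ne i,\ \widehat\theta\ge b\}.
\end{align*}
\item[(VIII)] $P_\theta\{1\le J\le m-2\}$ is non-decreasing on $\Theta_0$ and
non-increasing on $\Theta_{m-1}$.
\item[(IX)] The probability in (VIII) is at most $s\max_{1\le j\le m-2}\alpha_j$
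on $\Theta_0$ and at most $s\max_{2\le j\le m-1}\beta_j$ on $\Theta_{m-1}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{AppD} contains the proof. The consistency of $\varphi_n$ and the
lower bound on $n_s$ assumed in \cite{Chen} are not needed, and (VI)(a) needs no
moment condition. On the other hand, \cite{Chen} does not mention nestedness,
and does not say how $s$ may depend on $\zeta$. The next two examples satisfy
all the hypotheses stated there.

\begin{example}[Limits that are not nested]\label{E3}
Let $X$ be normal with mean $\theta\in[0,\infty)$ and variance $1$. Take $m=4$,
$s=n_1=1$, $\theta_j'=10(j-1)$ and $\theta_j''=10j$. Let
$\alpha_1=\Phi(15)-\Phi(1)$, and let $L_1(\alpha_1)$ be $0$ if $1\le X_1<15$ and
$\min(X_1,-1)$ otherwise. Let all the other levels be $\Phi(-2)<\alpha_1$, with
limits $X_1\mp2$. Then \eqref{cov} holds. Accept $\Hy_0,\ldots,\Hy_3$ on
$(-\infty,1)$, $[1,15)$, $[15,25)$ and $[25,\infty)$ respectively. Each decision
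is admissible, yet $R_0(0)>P_0\{1\le J\le2\}>\alpha_1$. So (III) and (IX) fail
with maxima.
\end{example}

\begin{example}[Too many stages]\label{E4}
This is the optional stopping effect discussed by Robbins \cite{Robbins}. Let
$X$ be normal with mean $\theta$ and variance $1$. Take $m=2$, $\theta_1'=0$,
$\theta_1''=1$, $\alpha_1=\beta_1=\zeta=\Phi(-c)$ with $c>0$, limits
$\Xb_n\mp c/\sqrt n$, $n_\ell=\ell$ and $s\ge4c^2$. Accept $\Hy_1$ as soon as it
is admissible. Failing that, accept $\Hy_0$ at stage $s$, where the upper limit
is then below $2c/\sqrt s\le1$. By the law of the iterated logarithm,
$R_0(0)\to1$ as $s\to\infty$ with $\zeta$ fixed. Hence $s=s(\zeta)$ can be
chosen so that $R_0(0)\ge\frac12$ for every $\zeta<\frac12$.
\end{example}

\section{Conclusion}

The sample number of Chen's plans is bounded because of one tail estimate at
each endpoint of the indifference zone. The risk bounds and the monotonicity
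outside the zone hold because a wrong decision places a confidence limit, and
with it the estimator, beyond the true parameter. These two facts cover
sequential and multistage plans with any number of hypotheses. The corrected
bound on the sample number cannot be improved in general.

\appendix

\section{Preliminary Results}\label{AppA}

Each lemma is also used in its mirror image.

\begin{lemma}\label{L1}
Let $\n$ take at most $s$ values, and let $E$ be an event such that each
$E\cap\{\n=n\}$ is determined by $X_1,\ldots,X_n$. Let $c\in\mathbb{R}$.
\begin{enumerate}
\item[(i)] If the $\varphi_n$ are ULEs and $\varphi_{\n}\ge c$ on $E$, then
$P_\theta(E)$ is non-decreasing for $\theta\le c$.
\item[(ii)] If $\max_{\delta\in\Delta}L_{\n}(\delta)\ge c$ on $E$, where
$\Delta$ is a finite set of levels, then
$P_\theta(E)\le s\sum_{\delta\in\Delta}\delta$ for $\theta\le c$. If the limits
at these levels are nested, then $P_\theta(E)\le s\max\Delta$.
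\end{enumerate}
\end{lemma}

\begin{proof}
For (i), every integrand in
$P_\theta(E)=\sum_n\int_{E\cap\{\n=n\}}f_n(x;\theta)\,\mu_n(dx)$ is
non-decreasing for $\theta\le c$. For (ii), apply \eqref{cov} to
$E\subseteq\bigcup_n\bigcup_{\delta\in\Delta}\{L_n(\delta)\ge\theta\}$, where
$n$ runs over the values of $\n$. For nested limits the inner union equals one
of its members.
\end{proof}

\begin{lemma}\label{L2}
In the setting of Section 3,
\begin{equation}\label{chain}
G_n(z,\theta)\le\Ch(z,\theta)^n\le\Ch(y,\theta)^n\qquad
\text{for }\theta\le y\le z,
\end{equation}
and $\Ch(y,\theta)<1$ for $y>\theta$. Consequently, for both kinds of limits,
\begin{equation}\label{member}
\Xb_n\ge y\ge\theta\ \text{ and }\ \Ch(y,\theta)^n\le\delta
\quad\Longrightarrow\quad L_n(\delta)\ge\theta .
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge\theta$ and $\rho<0$ we have
$\E_\theta e^{\rho(X-y)}\ge1+\rho(\theta-y)\ge1$. So the infima defining
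$\Ch(y,\theta)$ and $\Ch(z,\theta)$ may be restricted to $\rho\ge0$. For such
$\rho$, Markov's inequality gives
\[
G_n(z,\theta)\le\bigl(\E_\theta e^{\rho(X-z)}\bigr)^n
\le\bigl(\E_\theta e^{\rho(X-y)}\bigr)^n,
\]
which proves \eqref{chain}. At $\rho=0$ the last expectation has value $1$ and
derivative $\theta-y$, so $\Ch(y,\theta)<1$ for $y>\theta$. Under the hypothesis
of \eqref{member}, inequality \eqref{chain} with $z=\Xb_n$ puts $\theta$ in the
set whose maximum is $L_n(\delta)$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{AppB}

(I) Let $n\ge N$, so that $\Ch(t,\theta_0)^n\le\zeta\alpha$ and
$\Ch(t,\theta_1)^n\le\zeta\beta$. By \eqref{member} and its mirror image,
$L_n(\zeta\alpha)\ge\theta_0$ if $\Xb_n\ge t$, and $U_n(\zeta\beta)\le\theta_1$
if $\Xb_n\le t$. In either case the stopping condition holds.

\medskip\noindent
(II) Apply Lemma~\ref{L1}(ii) with $s=N$ to the event of rejection, and its
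mirror image to the event of acceptance. The bounds tend to $0$ because
$N=O(\ln(1/\zeta))$.

\medskip\noindent
(III) Under \eqref{side}, Lemma~\ref{L1}(i) and its mirror image, applied to the
same two events, give monotonicity on each side. Chernoff limits enclose
$\Xb_n$, so they satisfy \eqref{side}.

For exact limits, put $\kappa=\inf_nP_{\theta_0}\{\Xb_n\ge\theta_0\}$. Each of
these probabilities is positive, since $\Xb_n$ has mean $\theta_0$. They tend to
$\frac12$ by the central limit theorem, unless $X$ is constant, when they equal
$1$. Thus $\kappa>0$. For $z<\theta_0\le\theta$, the mirror image of
Lemma~\ref{L1}(i), with a fixed sample size, gives
\[
G_n(z,\theta)\ge1-P_\theta\{\Xb_n<\theta_0\}
\ge1-P_{\theta_0}\{\Xb_n<\theta_0\}\ge\kappa .
\]
So once $\zeta\alpha<\kappa$, the inequality $\Xb_n<\theta_0$ forces
$L_n(\zeta\alpha)<\theta_0$. Together with the mirror image, this proves
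\eqref{side} for small $\zeta$. Finally, by (II), for small $\zeta$ the OC
function is above $\frac12$ for $\theta\le\theta_0$ and below $\frac12$ for
$\theta\ge\theta_1$, which compares the two sides. \qed

\medskip\noindent
\emph{Proof of Corollary~\ref{Cor}.} Since $n_\ell\ge\ell$, the proof of (I)
shows that at most $\min(s,N)$ stages are used. The proofs of (II) and (III)
then apply unchanged. \qed

\section{Proof of Theorem \ref{T2}}\label{AppC}

(I) The set defining $L_n(\delta)$ grows with $z$. This is clear for
\eqref{exact}, and follows from \eqref{chain} for \eqref{cher}. The claim for
$U_n(\delta)$ is the mirror image.

\medskip\noindent
(II) By Lemma~\ref{L1}(i), $G_n(z,\theta)$ is non-decreasing for $\theta\le z$.
By the mirror image applied to $\{\Xb_n<z\}$, it is also non-decreasing for
$\theta\ge z$, and hence on all of $\Theta$ if $\Theta$ is an interval. Let
$\lambda(z)$ be the value of $L_n(\delta)$ when $\Xb_n=z$. If
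$\lambda(z)\ge\theta$, then $G_n(z,\theta)\le G_n(z,\lambda(z))\le\delta$; for
Chernoff limits this uses only $\lambda(z)\le z$ and \eqref{chain}. The event
$\{L_n(\delta)\ge\theta\}$ lies in the union of the events $\{\Xb_n\ge z\}$ over
these $z$. That union is an increasing limit of such events, so its probability
is at most $\delta$. The mirror image handles $U_n(\delta)$.

\medskip\noindent
(III) Let $\theta<\widetilde\theta$. As just shown,
$G_1(z,\theta)\le G_1(z,\widetilde\theta)$ for all $z$. Applying the two
quantile functions to the same independent uniform variables therefore gives
sample paths $x\le y$ with parameters $\theta$ and $\widetilde\theta$. Suppose
that $x$ leads to rejection at time $k$. By (I), $y$ stops at some time
$j\le k$. If $y$ led to acceptance, then by (I) again $x$ would satisfy
$U_j(\zeta\beta)\le\theta_1$. Then $j=k$ and both paths would end in a tie,
contradicting the monotonicity of the policy. So $y$ leads to rejection whenever
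$x$ does. \qed

\section{Proof of Theorem \ref{T3}}\label{AppD}

On $\{J=j\}$ we have $\widehat\theta\ge L_{\n}(\alpha_j)\ge\theta_j'$ if
$j\ge1$, and $\widehat\theta\le U_{\n}(\beta_{j+1})\le\theta_{j+1}''$ if
$j\le m-2$. For $1\le k\le m-1$, Lemma~\ref{L1} with $E=\{J\in S\}$ and its
mirror image therefore give the following, with sums in place of maxima if the
limits are not nested.
\begin{itemize}
\item If $S\subseteq\{k,\ldots,m-1\}$, then for $\theta\le\theta_k'$ the
probability $P_\theta\{J\in S\}$ is non-decreasing and at most
$s\max_{j\in S}\alpha_j$.
\item If $S\subseteq\{0,\ldots,k-1\}$, then for $\theta\ge\theta_k''$ it is
non-increasing and at most $s\max_{j\in S}\beta_{j+1}$.
\end{itemize}
The choice $S=\{i\}$ gives (IV) and (V). The choice $S=\{1,\ldots,m-2\}$ gives
(VIII) and (IX). The choices $S=\{j:j<i\}$ and $S=\{j:j>i\}$ show that on
$\Theta_i$ we have $R_i=u+v$, where
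\begin{align*}
u(\theta)&=P_\theta\{J<i\}\le s\max_{j\le i}\beta_j
&&\text{is non-increasing},\\
v(\theta)&=P_\theta\{J>i\}\le s\max_{j>i}\alpha_j
&&\text{is non-decreasing}.
\end{align*}
This gives (I), (II), (III) and (VI)(a).

In (VII), $J<i$ implies $\widehat\theta\le\theta_i''\le a$, while $J>i$ implies
$\widehat\theta\ge\theta_{i+1}'\ge b>a$. The assertion thus reads
$u(b)+v(a)\le u(\theta)+v(\theta)\le u(a)+v(b)$, which follows from the
monotonicity of $u$ and $v$.

For (VI)(b), put $t_j=(\theta_j'+\theta_j'')/2$ for $1\le j\le m-1$, with
$t_0=-\infty$ and $t_m=\infty$. Let $K$ be the least positive integer such that
$\Ch(t_j,\theta_j')^K\le\alpha_j$ and $\Ch(t_j,\theta_j'')^K\le\beta_j$ for
$1\le j\le m-1$. By Lemma~\ref{L2}, $K=O(\ln(1/\zeta))$. For $n\ge K$, choose
$j$ with $t_j\le\Xb_n\le t_{j+1}$. By \eqref{member} and its mirror image,
$\Hy_j$ is admissible. So at most $K$ stages are used, and the bounds on $u$ and
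$v$ hold with $K$ in place of $s$. Hence $R_i=O(\zeta\ln(1/\zeta))$ uniformly on
$\Theta_i$. \qed

\end{document}
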